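# On the ERA ranking representability of three arbitrary class distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three pairwise bipartite ranking functions are ERA ranking representable if a single ranking function attains their three expected ranking accuracies (ERAs). Waegeman and De Baets proposed a transitivity condition as a distribution-independent criterion for this property. We show that it is neither necessary nor sufficient. We also show that the classical condition of Trybuła is sufficient only when the class distributions are mutually singular or all equal. We then give a necessary and sufficient condition for any three class distributions, with randomized ranking functions allowed. It consists of two systems of linear inequalities whose bounds are integrals of Neyman–Pearson curves. The same condition is exact for ordinary ranking functions when the classes are atomless and the posterior class probabilities are discrete or have a joint density. The proof treats rankings as closed plane curves and rests on an alternation property and a winding number argument.

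*Keywords:* Pairwise bipartite ranking; Expected ranking accuracy; Dice transitivity; Neyman–Pearson lemma; Multi-class classification

## 1. Introduction

A one-versus-one model for three classes contains three ranking functions, one for each pair of classes, whereas an ordinal model contains only one. Waegeman and De Baets [15] asked when the three functions can be replaced by one without changing any of the pairwise expected ranking accuracies $Q_{kl}$. Their main result [15, Proposition 5.2] states that, whatever the class distributions, this is possible exactly when
$$Q_{jk}+Q_{kl}>1\quad\Rightarrow\quad Q_{jk}Q_{kl}\le Q_{jl}\tag{1}$$
for all $j,k,l$. They call this property ERA transitivity.

Two small examples show that the question has to be reopened. Consider first the following distributions on five points.

| $x$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| class 1 | 1/4 | 0 | 0 | 3/4 | 0 |
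| class 2 | 0 | 3/4 | 0 | 0 | 1/4 |
| class 3 | 0 | 0 | 1 | 0 | 0 |

The single function $f(x)=x$ gives $Q_{12}=7/16$, $Q_{23}=3/4$ and $Q_{13}=1/4$. As $21/64>1/4$, condition (1) is not necessary. Next, let classes 1 and 2 have the same distribution, different from that of class 3. Any single function then gives $Q_{13}=Q_{23}$. Separate functions can give two different values, with all accuracies close to $1/2$, so (1) is not sufficient.

The closest earlier result is the theorem of Trybuła [12] and Suck [11], which describes the winning probabilities of three independent random variables. Their condition is also known as dice transitivity [5]. Abels and Vinberg [1] and Podobryaev [10] obtained the same set from paths in a nilpotent Lie group, and our use of paths and areas follows theirs. In all of this work the three score distributions can be chosen freely, which amounts to assuming that the classes do not overlap. For overlapping classes, Clémençon, Robbiano and Vayatis [3] determined when one function is optimal for all pairs of ordered classes. Uematsu and Lee [13] studied the maximizers of cost-weighted sums of pairwise accuracies. These results concern particular extreme points of the set of representable triplets.

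Here we determine the whole set, for any three class distributions (Theorem 5.2). A first condition, imposed on every contrast between the classes, describes its convex hull. The set is never convex when the distributions are linearly independent, so a second condition is needed. This condition asks that one contrast satisfy an inequality in which part of a Neyman–Pearson curve is counted with weight $1/2$. The resulting min–max form is reminiscent of formulas for the sub-Riemannian distance on the same Lie group [8].

Section 2 gives the definitions, and Section 3 determines when dice transitivity is sufficient. Section 4 translates rankings into closed curves. The main theorem is proved in Section 5. Section 6 deals with the removal of randomization, with computation and with two examples.

## 2. Expected ranking accuracy

Let $\mathcal D_1,\mathcal D_2,\mathcal D_3$ be probability distributions on a measurable space $\mathcal X$, and let $\mathbf X_k\sim\mathcal D_k$ be independent. An *ordinary* ranking function is a measurable map $f:\mathcal X\to\mathbb R$. A *randomized* ranking function may also depend on a uniform variable $U$, drawn independently for every object.

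**Definition 2.1.** For $k\ne l$, the expected ranking accuracy of $f$ is
$$A_{kl}(f)=\Pr\{f(\mathbf X_k)<f(\mathbf X_l)\}+\tfrac12\Pr\{f(\mathbf X_k)=f(\mathbf X_l)\}.$$
We put $A_{kk}(f)=1/2$.

A $3\times3$ matrix $Q$ is *reciprocal* if $Q_{kl}+Q_{lk}=1$ for all $k,l$. A triplet $\{f_{12},f_{23},f_{13}\}$ of bipartite ranking functions defines such a matrix by $Q_{kl}=A_{kl}(f_{kl})$ for $k<l$.

**Definition 2.2.** The triplet, or its matrix $Q$, is *ERA ranking representable* if $Q=A(f)$ for some randomized ranking function $f$.

In [15] the function $f$ is ordinary. We return to that requirement in Section 6.1.

Let $\mu=(\mathcal D_1+\mathcal D_2+\mathcal D_3)/3$ and $p_k=d\mathcal D_k/d\mu$, and write $\mathbf E$ for expectation under $\mu$. A *contrast* is a nonzero vector of the plane $\Pi=\{c\in\mathbb R^3: c_1+c_2+c_3=0\}$. Given a contrast $c$ and a vector $d\in\mathbb R^3$, we always write
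$$Y=\sum_kc_kp_k,\qquad Z=\sum_kd_kp_k,\qquad H=\mathbf EY^+=\mathbf EY^-,\qquad \kappa=\mathbf EZ=\sum_kd_k .$$
A *test* is a measurable function $\psi:\mathcal X\to[0,1]$. Relations between tests are meant almost everywhere.

**Definition 2.3.** A test has *size* $s\in[0,H]$ if $\mathbf E[Y^+\psi]=\mathbf E[Y^-\psi]=s$. The *Neyman–Pearson curve* of $(c,d)$ is
$$R(s)=\max\{\mathbf E[Z\psi]:\psi\text{ has size }s\}.$$
A *ladder* for $c$ is a nondecreasing family $(\psi_s)_{0\le s\le H}$ of tests such that $\psi_s$ has size $s$ and its restriction to $\{Y=0\}$ does not depend on $s$.

**Proposition 2.4.** *Let $H>0$. Then $R$ is continuous and concave, $R(s)\ge\kappa s/H$, and some ladder attains $R(s)$ for every $s$. If $Y\neq0$ almost surely and $Z/Y$ has no atoms, then the optimal test of each size is unique. It is then an indicator function that depends only on $(\operatorname{sgn}Y,Z/Y)$.*

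**Proof.** Apply the Neyman–Pearson lemma separately on $\{Y>0\}$ and $\{Y<0\}$. On each set, an optimal test accepts points in decreasing order of $Z/|Y|$, randomizing on ties, until their $|Y|\,d\mu$-mass is $s$. On $\{Y=0\}$ it accepts the points with $Z>0$. These tests form a ladder, and
$$R(s)=\mathbf E[Z^+;Y=0]+\int_0^s(q_++q_-),\tag{2}$$
where $q_\pm$ is the decreasing rearrangement of $Z/|Y|$ with respect to $Y^\pm d\mu$. Uniqueness in the absence of ties is part of the same lemma. The lower bound comes from the constant test $s/H$. □

## 3. Transitivity

Write $(x,y,z)=(Q_{12},Q_{23},Q_{31})$. The matrix $Q$ is *dice-transitive* if
$$\min(x+yz,\;y+zx,\;z+xy)\le1$$
and the same inequality holds for $(1-x,1-y,1-z)$.

**Proposition 3.1.** *(See [11,12] and [14, Lemma 2.3].) A reciprocal matrix $Q$ with entries in $[0,1]$ is dice-transitive if and only if there are independent real random variables $S_1,S_2,S_3$, almost surely distinct, with $Q_{kl}=\Pr\{S_k<S_l\}$ for $k\neq l$.*

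Breaking ties at random does not change $A(f)$, so dice transitivity is always necessary for representability. It is sufficient for mutually singular classes, where a ranking function can give each class any score distribution. It is trivially sufficient for a triplet on three equal classes. There are no other cases.

**Proposition 3.2.** *If the class distributions are neither mutually singular nor all equal, then some dice-transitive triplet is not ERA ranking representable. For atomless distributions, the triplet can be taken to consist of ordinary functions.*

**Proof.** Number the classes so that $\mathcal D_1$ and $\mathcal D_2$ are not mutually singular. Let $T$ be a score without ties, and use primes for an independent copy under $\mu$. Then
$$2A_{12}(T)-1=\tfrac12\mathbf E\big[\operatorname{sgn}(T'-T)\,(p_1p_2'-p_2p_1')\big]\le\tfrac12\mathbf E|p_1p_2'-p_2p_1'|<1 .$$
The function $f_{12}=p_2/(p_1+p_2)$, with $0/0=0$, attains this bound. Hence $x=A_{12}(f_{12})\in[1/2,1)$.

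Suppose that $A_{12}(T)=x$. Then $p_1p_2'\ge p_2p_1'$ almost surely on $\{T<T'\}$. Integration over $\{T\le\tau<T'\}$ gives $F_1(\tau)\ge F_2(\tau)$, where $F_k$ is the distribution function of $T$ in class $k$. Therefore $A_{13}(T)\ge A_{23}(T)$.

Now $\mathcal D_3\neq\mathcal D_k$ for some $k\in\{1,2\}$. Take for $f_{k3}$ plus or minus the indicator of a small event with different probabilities in these two classes. The event needs randomization only if there are atoms. Take the remaining function constant. We can thus arrange that $Q_{13}<Q_{23}$, with both as close to $1/2$ as we wish. This triplet is not representable. It is dice-transitive, because $y+zx<1$ and $(1-y)+(1-z)(1-x)<1$ for $y,z$ near $1/2$. □

## 4. Rankings as closed curves

### 4.1. Notations

The random vector $V=(p_1-1,p_2-1,p_3-1)$ lies in $\Pi$, is bounded and has mean zero. Up to an affine map, it is the vector of posterior class probabilities under equal priors. If $\bar d$ is the orthogonal projection of $d$ on $\Pi$, then
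$$Y=\langle c,V\rangle,\qquad Z=\langle\bar d,V\rangle+\kappa.$$
Let $\det$ be the area form of $\Pi$, oriented by the normal $(1,1,1)$. A reciprocal matrix is determined by the pair $w(Q)=(a,m)\in\mathbb R\times\Pi$, where
$$a=\frac{Q_{12}+Q_{23}+Q_{31}-3/2}{\sqrt3},\qquad m_k=\frac13\sum_l\Big(Q_{kl}-\frac12\Big).$$
Since the matrix $(Q_{kl}-\frac12)$ is skew-symmetric and $c\times\bar d=\det(c,\bar d)\,(1,1,1)/\sqrt3$, we have
$$c^{\mathsf T}Qd=L_{c,d}(a,m):=a\det(c,\bar d)+\kappa\langle c,m\rangle.\tag{3}$$
Every linear functional on $\mathbb R\times\Pi$ equals $L_{c,d}$ for some $c$ and some $d$ with $\kappa\ge0$.

The statements about chains below use only that $V$ is a bounded random vector in $\Pi$ with mean zero. This will allow us to perturb $V$ in Section 5.

### 4.2. Chains

**Definition 4.1.** A *chain* is a nondecreasing family $\varphi=(\varphi_\tau)_{0\le\tau\le1}$ of tests such that $\varphi_0=0$, $\varphi_1=1$ and $t(\tau)=\mathbf E\varphi_\tau$ is continuous. Its *curve* is the closed rectifiable curve $\gamma(\tau)=\mathbf E[V\varphi_\tau]$. Its *value* is
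$$w(\varphi)=(a(\varphi),m(\varphi))=\Big(\tfrac12\int\det(\gamma,d\gamma),\ \int\gamma\,dt\Big).$$
The set of all values is denoted by $S$.

Thus $a(\varphi)$ is the signed area enclosed by $\gamma$. Reparametrization does not affect the value, and we can always arrange that $t(\tau)=\tau$. With $y(\tau)=\mathbf E[Y\varphi_\tau]=\langle c,\gamma\rangle$ and $z(\tau)=\mathbf E[Z\varphi_\tau]=\langle\bar d,\gamma\rangle+\kappa t$, we get
$$\int y\,dz=L_{c,d}(w(\varphi)).\tag{4}$$

**Proposition 4.2.** *A reciprocal matrix $Q$ is representable if and only if $w(Q)\in S$.*

**Proof.** Random tie-breaking and the probability integral transform turn any ranking function into a uniformly distributed score $T$ with the same accuracies. Then $\varphi_\tau(x)=\Pr\{T(x,U)\le\tau\}$ is a chain. Conversely, every chain arises by this formula from the score $T(x,u)=\inf\{\tau\in\mathbb Q\cap[0,1]:\varphi_\tau(x)\ge u\}$, which has no atoms.

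The distribution function of $T$ in class $k$ is $F_k(\tau)=\mathbf E[p_k\varphi_\tau]$, and $A_{kl}(T)=\int F_k\,dF_l$. Hence $c^{\mathsf T}A(T)d=\int y\,dz$. Now compare (3) and (4). □

We use two operations on chains. The *shift* at $\tau_0$ moves the objects with $T\le\tau_0$ to the end of the ranking. Its curve is $\gamma-\gamma(\tau_0)$, traversed cyclically from $\tau_0$, and its value is
$$\big(a(\varphi),\,m(\varphi)-\gamma(\tau_0)\big).\tag{5}$$

The second operation is concatenation. A *piece* for $c$ is a nondecreasing, $L^1$-continuous family of tests that runs from $0$ to a test $\chi$ with $\mathbf E[Y\chi]=0$. Pieces whose final tests sum to $1$ can be concatenated into a chain. Since $y$ returns to zero after each piece, $\int y\,dz$ is additive over the pieces. Multiplying a piece by $\rho\ge0$ multiplies its contribution by $\rho^2$. A *flat* piece $(\tau\chi)_{0\le\tau\le1}$ contributes zero.

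**Proposition 4.3.** *The set $S$ is compact and $S=-S$. If $w_1,\dots,w_n\in S$, $\rho_i\ge0$ and $\sum\rho_i\le1$, then $\sum\rho_i^2w_i\in S$. In particular, $S$ is star-shaped about $0$.*

**Proof.** Reversing a ranking changes the sign of its value. For the second assertion, multiply the $i$th chain by $\rho_i$, concatenate, and finish with a flat piece. These are pieces for every $c$, because their final tests are constants.

For compactness, take a sequence of chains with $t(\tau)=\tau$. A diagonal subsequence converges weakly in $L^2(\mu)$ at every rational $\tau$. The limits are nondecreasing in $\tau$ and have mean $\tau$, so they extend to a chain. The curves are uniformly Lipschitz and converge uniformly, so the values converge. □

### 4.3. Chains built from a ladder

Let $H>0$, let $\psi$ be a ladder for $c$, and let $b\in[0,H]$. We define two pieces.

The *upper piece* has final test $\psi_b$. It first adds $(\psi_b-\psi_s)1_{Y>0}$, with $s$ decreasing from $b$ to $0$. It then adds $\psi_b1_{Y=0}$ linearly, and finally adds $\psi_s1_{Y<0}$, with $s$ increasing from $0$ to $b$. Along this piece $y$ rises from $0$ to $b$ and falls back. The part above height $b-s$ is $\psi_s$, so the contribution to $\int y\,dz$ is $\int_0^b\mathbf E[Z\psi_s]\,ds$.

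The *lower piece* has final test $1-\psi_b$. It first adds $(\psi_s-\psi_b)1_{Y<0}$, with $s$ increasing from $b$ to $H$. It then adds $(1-\psi_b)1_{Y=0}$ linearly, and finally adds $(1-\psi_s)1_{Y>0}$, with $s$ decreasing from $H$ to $b$. Here $y$ falls from $0$ to $b-H$ and rises back. The part below height $b-s$ is $1-\psi_s$, so the contribution is $\int_b^H(\mathbf E[Z\psi_s]-\kappa)\,ds$.

Let $\rho=(\rho_1,\rho_2)$ lie on the quarter circle $\rho_1,\rho_2\ge0$, $\rho_1^2+\rho_2^2=1/2$. Then $\rho_1+\rho_2\le1$. Define the chain $\varphi^\rho$ by concatenating, in this order:

1. $\rho_1$ times the lower piece;
2. $\rho_2$ times the lower piece;
3. the flat piece with final test $(1-\rho_1-\rho_2)(1-\psi_b)$;
4. the upper piece.

For every $d$ and every such $\rho$,
$$L_{c,d}(w(\varphi^\rho))=\Lambda_{\psi,b}(d):=\int_0^b\mathbf E[Z\psi_s]\,ds+\frac12\int_b^H\big(\mathbf E[Z\psi_s]-\kappa\big)\,ds.\tag{6}$$
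In particular, $a(\varphi^\rho)$ and $\langle c,m(\varphi^\rho)\rangle$ do not depend on $\rho$.

### 4.4. Level sets and the convex hull

Consider a chain with score $T$, and let $[-l,h]$ be the range of $y$. For $v\in\mathbb R$, define the test $\chi_v(x)=\Pr\{y(T(x,U))>v\}$.

**Proposition 4.4.** *The test $\chi_v$ has a size $s(v)$, which equals $H$ for $v<-l$ and $0$ for $v\ge h$. For $v<v'$ and any finite union $I$ of intervals,*
$$s(v)-s(v')\ge\int_I1_{v<y\le v'}\,dy.\tag{7}$$
*For $l'\ge l$ and $h'\ge h$,*
$$\int y\,dz=\int_{-l'}^{h'}\mathbf E[Z\chi_v]\,dv-\kappa l'\le\int_{-l'}^{h'}R(s(v))\,dv-\kappa l'.\tag{8}$$

**Proof.** For bounded Borel $g$ we have $\int g\,dy=\mathbf E[Yg(T)]$ and $\int g\,dz=\mathbf E[Zg(T)]$. The function $y$ is continuous, has bounded variation and vanishes at both ends. Hence $\mathbf E[Y\chi_v]=\int1_{y>v}\,dy=0$, so $\chi_v$ has a size. Next,
$$s(v)-s(v')=\mathbf E[Y^+;\,v<y(T)\le v']\ge\mathbf E[Y;\,v<y(T)\le v',\,T\in I],$$
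which is (7). For (8), insert $y(T)=-l'+\int_{-l'}^{h'}1_{y(T)>v}\,dv$ into $\int y\,dz=\mathbf E[Zy(T)]$. □

**Proposition 4.5.** *If $\kappa\ge0$, then $\max_SL_{c,d}=\int_0^HR(s)\,ds$.*

**Proof.** Both sides vanish if $H=0$, so let $H>0$. In (7), let $I$ run cyclically from a minimum of $y$ to a maximum. This gives $s(v)-s(v')\ge v'-v$ on $[-l,h]$. The image under $s$ of Lebesgue measure on $[-l,h]$ is therefore at most Lebesgue measure on $[0,H]$. As $R\ge0$, inequality (8) gives
$$\int y\,dz\le\int_{-l}^hR(s(v))\,dv-\kappa l\le\int_0^HR(s)\,ds.\tag{9}$$
The bound is attained by (6), with an optimal ladder and $b=H$. □

Write $a^*=\max_Sa$ for the largest area.

**Proposition 4.6.** *Suppose that $V$ has a density on $\Pi$.*

1. *If $\kappa>0$, then $L_{c,d}$ has a unique maximizer in $S$.*
2. *We have $a^*>0$. Up to parametrization, the chains of area $a^*$ are the shifts of one chain $\varphi^*$, whose curve runs once around a convex region. For every contrast, some shift of $\varphi^*$ has $y$ strictly increasing from $0$ to $H$ and then strictly decreasing.*

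*In both cases the maximizing chains consist of indicator functions.*

**Proof.** Let $\kappa>0$, or let $\kappa=0$ and $\det(c,\bar d)=1$, so that $L_{c,d}=a$. Each event $\{Y=0\}$ or $\{Z=rY\}$ is empty or confines $V$ to a line. Thus the uniqueness statement of Proposition 2.4 applies. The constant test is then not optimal, so $R>0$ on $(0,H)$. In particular $a^*>0$.

Take a maximizing chain with $t(\tau)=\tau$. Equality in (9) forces $h+l=H$ and $\kappa l=0$. If $\kappa=0$, shift the chain so that $l=0$. Now $y$ reaches $H$, and at that time the chain equals $1_{Y>0}$. So $y$ increases strictly before that time and decreases strictly after it, and $s(v)=H-v$.

Equality in (8) shows that $\chi_v$ is the unique optimal test of size $H-v$, for almost every $v$. At the two times when $y=v$, the chain equals $(1-\chi_v)1_{Y>0}$ and $1_{Y>0}+\chi_v1_{Y<0}$. By continuity this determines the chain: it is the upper piece of the optimal ladder for $b=H$.

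When $\kappa=0$, the functions $y,z$ are linear coordinates of $\gamma$. The Neyman–Pearson ordering makes $z$ a convex function of $y$ on the rising branch and a concave function on the falling branch. The gap between the branches is $R(H-y)$, which is positive for $0<y<H$. They therefore bound a convex region. The argument applies to every contrast $c$, which proves the last assertion in (2). □

## 5. ERA ranking representability

We can now state the condition that replaces ERA transitivity.

**Definition 5.1.** For a contrast $c$, a vector $d\in\mathbb R^3$ and $b\in[0,H]$, let
$$\Psi_b(c,d)=\int_0^bR(s)\,ds+\frac12\int_b^H\big(R(s)-\kappa\big)\,ds.$$

**Theorem 5.2.** *Let $\mathcal D_1,\mathcal D_2,\mathcal D_3$ be arbitrary class distributions. A reciprocal matrix $Q$ is ERA ranking representable if and only if both of the following conditions hold.*

**(C1)** *For every contrast $c$ and every $d$ with $d_1+d_2+d_3\ge0$,*
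$$c^{\mathsf T}Qd\le\Psi_H(c,d).$$

**(C2)** *There are a contrast $c$ and a number $b\in[0,H]$ such that, for every $d\in\mathbb R^3$,*
$$c^{\mathsf T}Qd\le\Psi_b(c,d).$$

**Proof.** Put $w_0=(a_0,m_0)=w(Q)$. By Propositions 4.3 and 4.5, condition (C1) is equivalent to $w_0\in\operatorname{conv}S$.

**Necessity.** Let $w_0$ be the value of a chain with curve $\gamma$. Only (C2) remains to be proved.

*Step 1: the choice of $c$.* We use an antipodal argument, in the spirit of the zigzag theorem of [2]. Let $E$ be the set of unit contrasts for which every minimizer of $y=\langle c,\gamma\rangle$ on $[0,1]$ strictly precedes every maximizer. By compactness of $[0,1]$, the set $E$ is open. It is disjoint from $-E$. Since the unit circle is connected, some $c$ lies in neither set.

For this $c$, the interval spanned by the minimizers meets the interval spanned by the maximizers. One of the two intervals therefore contains an endpoint of the other. After replacing $c$ by $-c$ if necessary, we obtain times $\tau_1\le\tau_2\le\tau_3$ with
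$$y(\tau_1)=-l,\qquad y(\tau_2)=h,\qquad y(\tau_3)=-l.$$
If $H=0$, both sides of (C2) vanish, so assume that $H>0$. Inequality (7) with $I=[\tau_1,\tau_2]\cup[\tau_3,1]$ gives
$$s(v)-s(v')\ge\begin{cases}2(v'-v),&-l\le v<v'\le0,\\ v'-v,&0\le v<v'\le h.\end{cases}\tag{10}$$
In particular $h+2l\le H$.

*Step 2: the choice of $b$.* For $b\in[h,H-2l]$, put $l_b=(H-b)/2\ge l$ and
$$s_b(v)=\begin{cases}b-2v,&-l_b\le v\le0,\\ b-v,&0\le v\le b.\end{cases}$$
The difference $\Delta_b=s-s_b$ is nonnegative on $[-l_b,-l)$, nonincreasing on $[-l,h]$ by (10), and nonpositive on $[h,b]$. It therefore changes sign at most once, from positive to negative.

For $b=h$ we have $\Delta_b(h)=0$, so $\Delta_b\ge0$ everywhere. For $b=H-2l$ we have $l_b=l$ and $\Delta_b(-l)\le0$, so $\Delta_b\le0$ everywhere. By continuity, $\int_{-l_b}^b\Delta_b=0$ for some $b$. Neither $c$ nor $b$ depends on $d$.

*Step 3: the inequality.* We claim that
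$$\int_{-l_b}^bR(s(v))\,dv\le\int_{-l_b}^bR(s_b(v))\,dv.$$
This is the single-crossing argument of Ohlin [9]. The claim is clear if $\Delta_b=0$ almost everywhere. Otherwise the sign changes at an interior point $v_0$. Let $g$ be a supergradient of $R$ at $s_b(v_0)\in(0,H)$. The function $r\mapsto R(r)-gr$ is nondecreasing up to $s_b(v_0)$ and nonincreasing after it. For $v\neq v_0$, the number $s_b(v)$ lies between $s_b(v_0)$ and $s(v)$. Hence $R(s(v))-R(s_b(v))\le g\Delta_b(v)$, and integration proves the claim.

By (8), we conclude that
$$c^{\mathsf T}Qd\le\int_{-l_b}^bR(s_b(v))\,dv-\kappa l_b=\Psi_b(c,d).$$

**Sufficiency.** Assume (C1), and let $c,b$ be as in (C2). As $0\in S$, we may assume that $w_0\ne0$.

*Step 1: a family of chains with the right area.* If $H=0$, then (C2) forces $a_0=0$. In that case the proof will end in Step 3, without using the chains constructed now.

Let $H>0$. The linear functionals $\Lambda_{\psi,b}$ in (6) form a convex set as $\psi$ ranges over the ladders. This set is compact. Indeed, a sequence of ladders has a subsequence that converges weakly at a countable dense set of sizes. Monotone limits extend the result to a ladder, and dominated convergence applies in (6).

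By Proposition 2.4, the support function of this set is $\Psi_b(c,\cdot)$. So (C2) yields a ladder with $\Lambda_{\psi,b}(d)=c^{\mathsf T}Qd$ for all $d$. The associated chains satisfy
$$a(\varphi^\rho)=a_0,\qquad\langle c,m(\varphi^\rho)\rangle\le\langle c,m_0\rangle\qquad\text{for all }\rho.\tag{11}$$
In fact equality holds in the second relation, but we shall only use the inequality.

*Step 2: reduction to the case where $V$ has a density.* On a product space, replace $V$ by $V+\varepsilon\eta$, where $\eta$ is independent of $V$ and uniform on the unit disc of $\Pi$. Let $S_\varepsilon$ be the new set of values. Every old chain is a new chain with the same curve and value.

Conversely, averaging a new chain over $\eta$ gives an old chain. With $t(\tau)=\tau$, the two curves differ by an $\varepsilon$-Lipschitz function that vanishes at $0$. Hence $S_\varepsilon$ lies within distance $O(\varepsilon)$ of $S$. Since $S$ is closed, it suffices to prove that $w_0\in S_\varepsilon$ for every $\varepsilon>0$.

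From our hypotheses we shall use only $w_0\in\operatorname{conv}S$ and the curves and values of the chains $\varphi^\rho$. All of these survive the replacement, so we may assume that $V$ has a density.

*Step 3: a winding number.* By star-shapedness, it is enough to find a chain with value $\lambda w_0$ for some $\lambda\ge1$. Suppose that there is none.

Let $w_1$ be the last point of the ray $\{\lambda w_0:\lambda\ge1\}$ in $\operatorname{conv}S$. It maximizes some nonzero linear functional over $\operatorname{conv}S$, and it is a convex combination of maximizers in $S$. Since $w_1\notin S$, Proposition 4.6(1) shows that this functional is a multiple of $a$. The first coordinate of $w_1$ is therefore $\pm a^*\neq0$. This is a contradiction if $a_0=0$. Otherwise, after reversing the orientation of $\Pi$ if necessary, we have $a_0>0$ and $w_1=(a^*/a_0)w_0$.

For a chain with $a(\varphi)\ge a_0$, consider the point
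$$P(\varphi)=m(\varphi)-\frac{a(\varphi)}{a_0}\,m_0\in\Pi.$$
If $P(\varphi)=\gamma(\tau_0)$, then by (5) the shift at $\tau_0$ has value $(a(\varphi)/a_0)w_0$, which we have excluded. So the winding number $n(\varphi)$ of $\gamma$ around $P(\varphi)$ is defined. A shift translates $\gamma$ and $P(\varphi)$ by the same vector and therefore preserves $n(\varphi)$. So does any continuous deformation through chains of area at least $a_0$.

Let $\varphi'$ be the chain $\varphi^\rho$ with $\rho=(1/\sqrt2,0)$. We compute $n(\varphi')$ in two ways.

*Step 4: $n(\varphi')\neq0$.* The point $w_1$ is a convex combination of values of shifts of $\varphi^*$. By (5), $P(\varphi^*)$ lies in the convex hull of the curve of $\varphi^*$. That curve bounds a convex region and avoids $P(\varphi^*)$, so $n(\varphi^*)\ne0$.

We join $\varphi'$ to $\varphi^*$ by the interpolation familiar from the planar Brunn–Minkowski inequality. Choose $d$ with $\kappa=0$ and $\det(c,\bar d)=1$, so that $a=\int y\,dz$. Shift $\varphi'$ to start at a minimum of its height. Its height $y'$ then rises weakly from $0$ to a maximum and falls weakly back. The maximum is positive because $a_0\ne0$.

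By Proposition 4.6(2), we can shift and reparametrize $\varphi^*$ so that its height is $ky'$ for a constant $k>0$. For $0\le\theta\le1$, the family $(1-\theta)\varphi'+\theta\varphi^*$ is a chain. By the Cauchy–Schwarz inequality, its area is
$$\big(1-\theta+\theta k\big)\Big((1-\theta)a_0+\theta\frac{a^*}{k}\Big)\ge\Big((1-\theta)\sqrt{a_0}+\theta\sqrt{a^*}\Big)^2\ge a_0.\tag{12}$$
Hence $n(\varphi')=n(\varphi^*)\neq0$.

*Step 5: $n(\varphi')=0$.* Call $\langle c,\cdot\rangle\ge0$ the upper half-plane and $\langle c,\cdot\rangle\le0$ the lower half-plane. By (11), every point $P(\varphi^\rho)$ lies in the lower one.

The first piece of $\varphi^\rho$ traces an arc whose endpoints lie on the line $\langle c,\cdot\rangle=0$. Close this arc by the semicircle in the upper half-plane that joins its endpoints, and call the resulting closed curve $\Gamma_\rho$. If the endpoints coincide, the semicircle is a point. The semicircle meets the lower half-plane only in its endpoints, which lie on the curve of $\varphi^\rho$. Thus $\Gamma_\rho$ avoids $P(\varphi^\rho)$.

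Both $\Gamma_\rho$ and $P(\varphi^\rho)$ depend continuously on $\rho$, and $\Gamma_\rho$ is a single point when $\rho_1=0$. So $\Gamma_\rho$ has winding number zero around $P(\varphi^\rho)$ for every $\rho$.

When $\rho_2=0$, the curve of $\varphi^\rho=\varphi'$ is the sum of $\Gamma_\rho$ and a second closed curve. The latter consists of the reversed semicircle and the arcs traced by the flat piece and the upper piece. It lies in the upper half-plane and avoids $P(\varphi')$, so its winding number around that point is also zero. Therefore $n(\varphi')=0$, which contradicts Step 4. □

The proof also describes the shape of the representable set. Each section at a fixed value of $Q_{12}+Q_{23}+Q_{31}$ is a convex set with at most one hole, and this hole is convex.

**Corollary 5.3.** *For every $a_0$, the set $\{m:(a_0,m)\in(\operatorname{conv}S)\setminus S\}$ is convex. The set $S$ itself is convex if and only if $\mathcal D_1,\mathcal D_2,\mathcal D_3$ are linearly dependent.*

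**Proof.** For $a_0=0$ the first set is empty, by Steps 2 and 3 of the sufficiency proof. For $a_0\ne0$, the theorem and its proof show that a point $(a_0,m_0)$ of $\operatorname{conv}S$ lies in $S$ exactly when (11) holds for some $c$, $b$ and $\psi$. The failure of all these conditions defines an intersection of open half-planes.

If the distributions are dependent, then $V$ lies on a line through $0$. The star-shaped set $S$ then also lies on a line, so it is convex.

If they are independent, then $H>0$ for every contrast, and the vectors $\mathbf E[V\psi]$ span $\Pi$. Some chain therefore traces a nondegenerate triangle, and $a^*>0$. Averaging (5) with respect to $dt(\tau_0)$ shows that $(a^*,0)\in\operatorname{conv}S$.

Suppose that this point satisfies (C2). Taking $\kappa=0$ and $\det(c,\bar d)=1$ gives $a^*\le\Psi_b\le\Psi_H=a^*$. The curve $R$ is concave, nonnegative and not identically zero, so it is positive on $(0,H)$. Hence $b=H$. Taking $Z=-1$ now gives $0\le\int_0^HR<0$, a contradiction. □

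## 6. Practical considerations

### 6.1. Ordinary ranking functions

Conditions (C1) and (C2) are of course necessary for representation by an ordinary function. For atomless classes we have the following converse.

**Proposition 6.1.** *Let the class distributions be atomless, and let $Q$ satisfy (C1) and (C2).*

1. *For every $\lambda\in[0,1)$, the matrix with entries $\frac12+\lambda(Q_{kl}-\frac12)$ is represented by an ordinary function with finitely many values.*
2. *If $V$ takes countably many values, or has a density on $\Pi$, then $Q$ itself is represented by an ordinary function.*

**Proof.** (1) Let $S_0$ be the set of values of ranking functions with finite range. By the theorem of Dvoretzky, Wald and Wolfowitz [6], finitely many tests with sum $1$ can be replaced by the indicators of a partition without changing their integrals under finitely many atomless finite measures. So randomization makes no difference to $S_0$.

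Rounding scores shows that $S_0$ is dense in $S$. It is also symmetric and closed under the sums $\sum\rho_i^2w_i$ of Proposition 4.3. Applying these sums to a basis chosen in $S_0$, we see that $S_0$ contains a neighbourhood of $0$ in the linear span of $S$. For $w\in S$, write
$$\lambda w=\lambda w'+(1-\sqrt\lambda)^2w''$$
with $w'\in S_0$ so close to $w$ that $w''\in S_0$. Then $\lambda w\in S_0$.

(2) Suppose that the tests of a chain are functions of a statistic $\Theta$, so that its score has the form $T(\Theta,U)$. Suppose also that there is a uniform variable $U^*$ on $\mathcal X$, independent of $\Theta$, with
$$\mathbf E[V\mid\Theta,U^*]=\mathbf E[V\mid\Theta].\tag{13}$$
Then the ordinary function $T(\Theta,U^*)$ has the same $\gamma$ and $t$, and hence the same value.

**Case 1.** $V$ takes countably many values. Replace all tests by their conditional expectations given $\Theta=V$. Each level set of positive measure is atomless and so carries a uniform variable. These variables together define $U^*$.

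**Case 2.** $V$ has a density. Let $w_0=w(Q)\neq0$, and take $c,b$ from (C2). The pairs $(a(\varphi^\rho),\langle c,m(\varphi^\rho)\rangle)$ obtained from all ladders form a compact convex subset of the plane. Choose a ladder that minimizes the second coordinate subject to the first being $a_0$. It satisfies (11).

The corresponding pair is a boundary point, so the ladder maximizes $\Lambda_{\psi,b}(d)$ for some $d$ with $L_{c,d}\ne0$. Since $V$ has a density, the uniqueness statement of Proposition 2.4 shows that this ladder is the optimal one for $(c,d)$. All tests of the chains $\varphi^\rho$ and of their shifts are therefore functions of $\Theta=(\operatorname{sgn}Y,Z/Y)$.

Run Steps 3–5 of the sufficiency proof with this ladder. They show that some $\lambda w_0$ with $\lambda\ge1$ is the value of a maximizing chain from Proposition 4.6, of a shift of a chain in (12), or of a shift of some $\varphi^\rho$. If $\lambda>1$, part (1) applies, so let $\lambda=1$. Maximizing chains consist of indicators and need no randomization. A chain in (12) with $\theta>0$ has area $a_0$ only if $a_0=a^*$, and then it is itself maximizing. Only the shifts of $\varphi^\rho$ remain, and for these it suffices to construct $U^*$.

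Given $\Theta$, the vector $V$ has an atomless distribution on a line. Consider the part of this distribution between the quantiles $u$ and $u+\frac12$. Its mean is continuous and increasing in $u$, and it equals the overall conditional mean for a unique $u\in[0,\frac12]$, which depends measurably on $\Theta$. This splits the conditional distribution into two atomless halves with equal masses and equal means. Repeat the construction in each half, and let the successive choices be the binary digits of $U^*$. Then $U^*$ is uniform and independent of $\Theta$, and martingale convergence gives (13). □

Case 1 includes mutually singular classes. Case 2 includes Gaussian classes with a common nonsingular covariance matrix and non-collinear means, since the two log-likelihood ratios then have a joint density. For these models, Theorem 5.2 characterizes representability in exactly the sense of [15].

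### 6.2. Verifying the conditions

Conditions (C1) and (C2) involve a fixed number of real variables, however large $\mathcal X$ may be.

**Corollary 6.2.** *For three distributions on $n$ points with rational probabilities, and rational $Q$, representability in the sense of Definition 2.2 can be decided in polynomial time.*

**Proof.** For a fixed number of variables, cylindrical algebraic decomposition [4] lists the realizable sign patterns of a family of polynomials, and decides first-order sentences over the reals, in polynomial time.

The signs and orderings needed in (2) are determined by the signs of $O(n^2)$ polynomials of degree at most two in $(c,d)$. Fix one of the polynomially many sign patterns. Fix also the positions of $b$ among the partial sums of $|Y|\,d\mu$ on $\{Y>0\}$ and on $\{Y<0\}$. By (2), each point then contributes a polynomial of degree at most two in $(c,d,b)$ to $\Psi_b$. The only exceptions are the at most two points whose intervals of sizes contain $b$, and these contribute rational functions of bounded degree. So (C1) and (C2) form a sentence of polynomial length in a fixed number of variables. □

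The theorem also covers any number of classes whose distributions lie in the span of three of them, say $\mathcal D_j=\sum_{k\le3}M_{jk}\mathcal D_k$. By bilinearity, a matrix $Q$ is then representable exactly when its leading $3\times3$ block $Q_0$ satisfies (C1) and (C2), and $Q=MQ_0M^{\mathsf T}$.

### 6.3. Two examples

We consider the symmetric cycle $Q_{12}=Q_{23}=Q_{31}=\frac12+\delta$ with $\delta\ge0$. Here $a=\sqrt3\,\delta$ and $m=0$. Since $(a^*,0)\in\operatorname{conv}S$, condition (C1) reduces to $a\le a^*$.

**Example 6.3.** Let the classes be mutually singular, and take $c=(1,0,-1)$, so that $c^{\mathsf T}Q=(-\delta,2\delta,-\delta)$. Let $\psi_s$ equal $s$ on classes 1 and 3, and $1$ on class 2. The functional $\Lambda_{\psi,b}$ has coefficients $(g,b,g)$, where $g=b^2/2-(1-b)^2/4$. It equals $c^{\mathsf T}Q$ when $b=2\delta=\sqrt5-2$. This gives $\frac12+\delta=(\sqrt5-1)/2$, the largest value allowed by Proposition 3.1.

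**Example 6.4.** Let $\mathcal X$ be the circle, let $\mu$ be uniform, and let $p_k(\theta)=1+\varepsilon\cos(\theta-2\pi k/3)$ with $0<\varepsilon\le1$. We show that the cycle is representable exactly when
$$\delta\le\frac{\sqrt3\,\xi^3}{16\pi^2(1+\xi^2)}\,\varepsilon^2\approx0.0470\,\varepsilon^2,\tag{14}$$
where $\xi\approx4.4934$ is the smallest positive root of $\tan\xi=\xi$.

The vector $V$ is uniform on a circle of radius $r=\varepsilon\sqrt{3/2}$. After rescaling $c$ and changing the angular coordinate, we may take $Y=\sin\theta$. Consider $Z=\cos\theta+\kappa$ with $\det(c,\bar d)=r^{-2}$ and $|\kappa|\le1$. The ratio $Z/|Y|$ decreases in $|\theta|$, so the optimal tests are the arcs $|\theta|\le u$. If $b$ is the size of this arc, integration gives $4\pi^2\Psi_b=G(u)+\kappa N(u)$, where
$$G(u)=\tfrac12(\pi+u-\sin u\cos u),\qquad N(u)=\sin u-(\pi+u)\cos u.$$
Hence (C2) requires $4\pi^2a/r^2\le G(u)-|N(u)|$ for some $u\in[0,\pi]$. Since $0\le G'\le N'$, the right-hand side is largest at the zero $u=\xi-\pi$ of $N$, where $G=\xi^3/(2+2\xi^2)$. This proves that (14) is necessary.

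When equality holds in (14), the ladder of arcs with this $b$ satisfies $\Lambda_{\psi,b}(d)=c^{\mathsf T}Qd$ for all $d$. So (C2) holds, and (C1) holds because $a$ is the area of a chain. Star-shapedness gives all smaller $\delta$.

For comparison, (C1) alone allows $\delta\le\sqrt3\,\varepsilon^2/(8\pi)\approx0.0689\,\varepsilon^2$. Dice transitivity allows $\delta$ up to about $0.118$, whatever the value of $\varepsilon$.

## 7. Conclusion

Whether three bipartite ranking functions can be merged into one depends on how the classes overlap, and Theorem 5.2 expresses this dependence exactly. The Neyman–Pearson curves of the contrasts determine both the convex hull of the representable set and the part that has to be removed from it. For mutually singular classes the resulting set is that of Trybuła.

Two questions remain open. For atomless distributions not covered by Proposition 6.1(2), we have not determined which boundary points are attained without randomization. For four or more linearly independent classes, (C1) and (C2) remain necessary on every triple, but our sufficiency proof uses winding numbers in the plane and does not extend as it stands.
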